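# Diffusion Is Free of Conditioning on All Log-Concave Targets: A Sharp Minimax Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Perbost, Bach and Marion proved that $N$ Euler–Maruyama steps of a diffusion model sample a Gaussian of covariance $\Sigma$ with 2-Wasserstein error of order $\sqrt{\operatorname{Tr}\Sigma}\,\log N/N$, whatever the condition number. We prove this rate, for the same sampler, for every log-concave target, with no smoothness or strong convexity assumption. We then optimize over all time grids. For centered log-concave laws on $\mathbb R^d$ with covariance at most $\Sigma$, and $N$ at least logarithmic in $d$, the best worst-case error is, up to universal constants,
$$\frac1N\Big(\sum_{j\in\mathbb Z}w_j^{1/3}\Big)^{3/2},$$
where $w_j$ is the sum of the eigenvalues of $\Sigma$ in $[2^j,2^{j+1})$. Gaussian targets attain the lower bound. In particular, the factor $\log N$ can always be removed. The proof couples the sampler with stochastic localization along a shifted clock, and controls the resulting bias by a third-moment inequality derived from the Kannan–Lovász–Simonovits theorem.

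## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) generate samples by following the scores of less and less noisy versions of a target. The Langevin algorithm follows only the score of the target itself, and with a constant step-size its cost grows with the condition number (Pedrotti and Whalley, 2026). Perbost, Bach and Marion (2026), henceforth PBM, quantified this difference for the Gaussian $\mathcal N(0,\Sigma)$. After tuning, the Langevin error has order $\lambda_{\max}\sqrt{\operatorname{Tr}(\Sigma^{-1})}\log N/N$, while the diffusion error has order $\sqrt{\operatorname{Tr}\Sigma}\log N/N$. Their proof diagonalizes a linear recursion, and they leave non-Gaussian targets open. Does the diffusion rate survive when the score is nonlinear, and is it the best that the sampler can do?

We answer both questions for log-concave targets. This class contains laws with exponential tails and uniform laws on convex bodies, whose potentials have no finite condition number. Nevertheless, the spectrum of the covariance determines the worst-case error.

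**Contributions.** Theorem 1 extends the diffusion rate of PBM to all log-concave targets. Theorem 2, our main result, identifies the minimax error over all time grids, for every covariance bound. Its upper bound improves the rate of PBM even for Gaussians. Its lower bound shows that Gaussians are, in the minimax sense and up to a constant, the hardest log-concave targets for this sampler. Table 1 compares the rates. Our constants are universal but, unlike those of PBM, are not computed.

*Table 1: Bounds on $W_2(\mathbb P_N,\mathbb P)$ for $N\ge C_0\log(e\rho)$, where $\rho=d\lambda_{\max}/\operatorname{Tr}\Sigma\in[1,d]$. The functional $\mathfrak S$ is defined in (4).*

| Targets | Grid | Error | Reference |
|---|---|---|---|
| Gaussian | geometric | $O(\sqrt{\operatorname{Tr}\Sigma}\,\log(\rho N)/N)$ | PBM, Theorem 2 |
| Gaussian | tuned from $\lambda_{\max}$ | $O(\sqrt{d\lambda_{\max}}\,\log N/N)$ | PBM, Proposition 3 |
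| Log-concave | geometric | $O(\sqrt{\operatorname{Tr}\Sigma}\,\log(\rho N)/N)$ | Theorem 1 |
| Log-concave | best possible | $\Theta(\mathfrak S(\Sigma)/N)$ in the worst case | Theorem 2 |
| Log-concave | tuned from $\lambda_{\max}$ | $O(\sqrt{d\lambda_{\max}}/N)$ | Proposition 3 |

**Related work.** For Gaussian data, Pierret and Galerne (2025) compute the errors of diffusion samplers exactly. Hurault et al. (2026) derive small-step expansions and use them to design spectrum-dependent schedules that improve on geometric ones. Beyond Gaussians, Wasserstein bounds under various conditions on the target or its scores are given by Wang and Wang (2024), Arsenyan et al. (2025), Beyler and Bach (2025) and Hiro (2026).

The closest non-Gaussian work is Koike (2026). For the ancestral DDPM sampler, he shows that an error of order $\sqrt d$ times the step-size is attainable for general log-concave targets. He also notes that suitable schedules avoid the factor $\log N$, and proves a lower bound for isotropic Gaussians when the steps are bounded below. Like Koike and Hiro, we use the martingale property of the posterior mean. To our knowledge, neither the trace bound for the sampler of PBM on log-concave targets nor the minimax dependence on the spectrum was known. Our lower bound is specific to that sampler, and does not constrain high-accuracy methods such as that of Chen et al. (2026).

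Our tools come from convex geometry. The Kannan–Lovász–Simonovits (KLS) conjecture was recently proved by Bizeul et al. (2026), Song and Zhang (2026), and Balasubramanian and Kasiviswanathan (2026). Dimension-free third-moment bounds are due to Chen and Klartag (2026) and Letwin (2026). We need a version that vanishes in Gaussian directions, and obtain it by the Bochner duality method, as used by Barthe and Klartag (2020) and Klartag (2023). We also prove an anisotropic form of the covariance estimate of Guan (2024) for the localization process of Eldan (2013).

## 2 Sampling: the spectrum determines the worst-case error

### 2.1 Problem setup

Fix a positive-definite matrix $\Sigma$ with eigenvalues $\lambda_1,\dots,\lambda_d$, the largest being $\lambda_{\max}$, and set $\rho=d\lambda_{\max}/\operatorname{Tr}\Sigma$. The target $\mathbb P$ ranges over
$$\mathcal C(\Sigma)=\{\text{centered laws on }\mathbb R^d\text{ with a log-concave density and covariance}\preceq\Sigma\}.$$
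The letters $c,C$ denote positive universal constants that may change from line to line. We fix a universal constant $K\ge1$ for which the KLS inequality (Appendix A.1) holds, and put $h_\star=1/(64K)$.

**Diffusion sampler.** Let $s_t$ be the score of $\mathbb P*\mathcal N(0,tI)$. For $X\sim\mathbb P$ and an independent standard Gaussian $\xi$, the associated denoiser is
$$m_t(y)=y+ts_t(y)=\mathbb E[X\mid X+\sqrt t\,\xi=y].$$
A *grid* is a sequence $T=\tau_0>\dots>\tau_N=\delta\ge0$, with steps $\eta_k=\tau_{k-1}-\tau_k$. The sampler of PBM is
$$Y_0\sim\mathcal N(0,TI),\qquad Y_k=Y_{k-1}+\eta_ks_{\tau_{k-1}}(Y_{k-1})+\sqrt{\eta_k}\,\xi_k,\tag{1}$$
where the $\xi_k$ are standard Gaussians, independent of each other and of $Y_0$. We write $\mathbb P_N$ for the law of $Y_N$.

**Step-size profiles.** A function $H:(0,\infty)\to(0,h_\star]$ is an *admissible profile* if
$$H(t)\le H(t')\max(t/t',\,t'/t)^{1/8}\qquad\text{for all }t,t'>0.\tag{2}$$
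It generates the grid $\tau_0=T$, $\tau_{k+1}=\tau_k/(1+H(\tau_k))$. Constant profiles give geometric grids.

Finally, we fix a universal $C_0\ge3$ so large that
$$N\ge C_0\log(e\rho)\quad\Longrightarrow\quad\log(\rho N^4)\le h_\star N/4.\tag{3}$$

### 2.2 Geometric grids: the Gaussian rate for every log-concave target

**Theorem 1 (Geometric grid).** *Let $N\ge C_0\log(e\rho)$. Set $T=\lambda_{\max}N^2$, $\delta=\operatorname{Tr}\Sigma/(dN^2)$ and $\tau_k=T(\delta/T)^{k/N}$. For every $\mathbb P\in\mathcal C(\Sigma)$, the sampler (1) satisfies*
$$W_2(\mathbb P_N,\mathbb P)\le C\sqrt{\operatorname{Tr}\Sigma}\;\frac{\log(\rho N)}N.$$

The condition on $N$ corresponds to the factor $\rho^{1/N}$ in the bound of PBM. Our horizon grows like $N^2$ rather than $\sqrt N$, which affects only the constant in front of $\log N$.

The proof is in Appendix B. The difficulty is that (1) injects slightly more noise than the exact reverse process, in all $d$ directions and at every noise level. For a Gaussian target, later steps contract this excess at a known rate. For a general log-concave target, they are only known to be nonexpansive, and a direct synchronous coupling gives a bound that grows like $\sqrt{dT}$.

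We instead let the sampler read the driving Brownian motion slightly ahead of the exact process. The excess noise then becomes a fresh Gaussian perturbation of the input of the denoiser. It creates a bias proportional to the Laplacian $\Delta m_t$. Lemma A.1 shows that this bias is small in every direction where $m_t$ barely contracts, so whatever contraction is present suffices to absorb it.

### 2.3 Optimized grids: the minimax rate

Group the eigenvalues into dyadic blocks, and define
$$w_j=\sum_{i:\ 2^j\le\lambda_i<2^{j+1}}\lambda_i,\qquad\mathfrak S(\Sigma)=\Big(\sum_{j\in\mathbb Z}w_j^{1/3}\Big)^{3/2},\qquad\pi_j=\frac{w_j^{1/3}}{\sum_lw_l^{1/3}}.\tag{4}$$
The following profile devotes at least a constant times $N\pi_j$ steps per unit of $\log t$ to the noise levels near $2^j$:
$$\frac1{H(t)}=\frac1{h_\star}+\frac N{64}\sum_{j\in\mathbb Z}\pi_j\min\Big(\frac t{2^j},\frac{2^j}t\Big)^{1/8}.\tag{5}$$

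**Theorem 2 (Minimax rate).** *For every $\Sigma\succ0$ and every $N\ge C_0\log(e\rho)$, the sampler (1) satisfies*
$$c\,\frac{\mathfrak S(\Sigma)}N\ \le\ \inf_{\tau_0>\dots>\tau_N\ge0}\ \sup_{\mathbb P\in\mathcal C(\Sigma)}W_2(\mathbb P_N,\mathbb P)\ \le\ C\,\frac{\mathfrak S(\Sigma)}N.$$
*The upper bound holds for the grid generated by (5) from $T=\lambda_{\max}N^2$. Conversely, for every $N\ge1$ and every grid, some Gaussian $\mathbb P=\mathcal N(0,\Sigma')$ with $\Sigma/128\preceq\Sigma'\preceq\Sigma$ satisfies*
$$W_2(\mathbb P_N,\mathbb P)\ge\frac{c\,\mathfrak S(\Sigma)}{N+\log(e\rho)}.\tag{6}$$

The proof is in Appendix C. In (6), the covariance must be allowed to vary. Indeed, for one known isotropic Gaussian, $T$ can be tuned so that the initialization and discretization errors cancel.

We show in Lemma C.1 that
$$\sqrt{\operatorname{Tr}\Sigma}\le\mathfrak S(\Sigma)\le C\sqrt{\operatorname{Tr}\Sigma}\,\log(e\rho).\tag{7}$$
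Both ends occur for power laws $\lambda_i=i^{-a}$ with $a>0$.

- If $a\neq1$, the nonzero $w_j$ are $O_a(2^{j(1-1/a)})$. Summing a geometric series gives $\mathfrak S(\Sigma)\asymp_a\sqrt{\operatorname{Tr}\Sigma}$.
- If $a=1$, about $\log_2d$ blocks have mass of order one. Then $\mathfrak S(\Sigma)\asymp\log^{3/2}(ed)\asymp\sqrt{\operatorname{Tr}\Sigma}\,\log(e\rho)$.

So the factor $\log N$ is always removable, whereas no choice of grid achieves $O(\sqrt{\operatorname{Tr}\Sigma}/N)$ uniformly over spectra. A coarser guarantee needs no spectral information beyond $\lambda_{\max}$.

**Proposition 3.** *For every $N\ge1$, there is a grid depending only on $N$ and $\lambda_{\max}$ such that, for every $\mathbb P\in\mathcal C(\Sigma)$,*
$$W_2(\mathbb P_N,\mathbb P)\le C\,\frac{\sqrt{d\lambda_{\max}}}N.$$

Solving the bounds of Theorem 2 for $N$ gives the iteration complexity.

**Corollary 4 ($\varepsilon$-complexity).** *Let $\varepsilon>0$. The grid of Theorem 2 achieves error at most $\varepsilon$ on all of $\mathcal C(\Sigma)$ as soon as*
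$$N\ge C\Big(\log(e\rho)+\frac{\mathfrak S(\Sigma)}\varepsilon\Big).$$
*Any grid with this property has $N\ge c\,\mathfrak S(\Sigma)/\varepsilon-\log(e\rho)$.*

**Remark 5 (Other noise variances).** All our upper bounds remain valid if the noise variance $\eta_k$ in (1) is replaced by any number in $[\eta_k\tau_k/\tau_{k-1},\,\eta_k]$; see Appendix B.2. After rescaling, both variance choices of Ho et al. (2020) lie in this range.

**Remark 6 (Learned scores).** Score errors can be added in the usual way. Suppose that step $k$ uses an approximate score whose $L^2$ error, under the law of the current iterate, is $\varepsilon_k$. By (8) below, the exact drift map $y\mapsto y+\eta_ks_{\tau_{k-1}}(y)$ is 1-Lipschitz. Running both samplers with the same noise shows that the upper bounds increase by at most $\sum_k\eta_k\varepsilon_k$.

## 3 Conclusion

The condition-number-free rate of the diffusion sampler holds throughout the log-concave class. With an optimal grid, the worst-case error has order $\mathfrak S(\Sigma)/N$, and Gaussians already attain it. We have not determined the sharp constants, nor the minimax error for budgets below $\log(e\rho)$.

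## References

- V. Arsenyan, E. Vardanyan and A. Dalalyan (2025). Assessing the quality of denoising diffusion models in Wasserstein distance: noisy score and optimal bounds. arXiv:2506.09681.
- K. Balasubramanian and S. Kasiviswanathan (2026). A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.
- F. Barthe and B. Klartag (2020). Spectral gaps, symmetries and log-concave perturbations. *Bull. Hellenic Math. Soc.* 64.
- E. Beyler and F. Bach (2025). Convergence of deterministic and stochastic diffusion-model samplers: a simple analysis in Wasserstein distance. arXiv:2508.03210.
- P. Bizeul, B. Klartag and J. Lehec (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
- H. J. Brascamp and E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin (2026). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
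- Y. Chen and B. Klartag (2026). Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.
- D. Cordero-Erausquin, M. Fradelizi and B. Maurey (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214.
- R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.
- Q. Guan (2024). A note on Bourgain's slicing problem. arXiv:2412.09075.
- K. Hiro (2026). Intrinsic-dimension-dependent Wasserstein bounds for denoising diffusion probabilistic models. arXiv:2612.08948.
- J. Ho, A. Jain and P. Abbeel (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- S. Hurault, T. Moreau and G. Peyré (2026). Geometry-aware discretization error of diffusion models. arXiv:2605.08392.
- B. Klartag (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, Paper 4.
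- B. Klartag and J. Lehec (2025). Isoperimetric inequalities in high-dimensional convex sets. *Bull. Amer. Math. Soc.* 62.
- B. Klartag and J. Lehec (2026). A note on slicing. arXiv:2611.32328.
- Y. Koike (2026). Wasserstein bounds for denoising diffusion probabilistic models via the Föllmer process. arXiv:2605.18069.
- B. Letwin (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.
- P. Li and S.-T. Yau (1986). On the parabolic kernel of the Schrödinger operator. *Acta Math.* 156.
- R. Liptser and A. Shiryaev (2001). *Statistics of Random Processes I*, 2nd edition. Springer.
- F. Pedrotti and P. A. Whalley (2026). Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.
- A. Perbost, F. Bach and P. Marion (2026). Diffusion removes Langevin's conditioning dependence: a sharp Gaussian analysis. arXiv:2610.12052.
- E. Pierret and B. Galerne (2025). Diffusion models for Gaussian distributions: exact solutions and Wasserstein errors. *ICML*.
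- Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon and B. Poole (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- Z. Song and X. Zhang (2026). An $O(1)$ bound for the KLS constant. arXiv:2610.01447v2.
- X. Wang and Z. Wang (2024). Wasserstein bounds for generative diffusion models with Gaussian tail targets. arXiv:2412.11251.

## Appendix A: Preliminaries

### A.1 Results used without proof

**The KLS theorem** (Bizeul et al., 2026; Song and Zhang, 2026; Balasubramanian and Kasiviswanathan, 2026). There is a universal $K$ such that every centered log-concave vector $U$ with identity covariance satisfies
$$\operatorname{Var}f(U)\le K\,\mathbb E|\nabla f(U)|^2$$
for all locally Lipschitz $f$. All our constants depend at most polynomially on $K$. The earlier estimate $K\le C\log(ed)$ of Klartag (2023) therefore already gives our results up to powers of $\log(ed)$.

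**Strong log-concavity.** A law is *$r$-strongly log-concave* if its density is $e^{-r|x|^2/2}$ times a log-concave function. For $r>0$, its covariance is at most $I/r$ (Brascamp and Lieb, 1976), and its centered moments of any given order are bounded in terms of $r$ and $d$. Its convolution with $\mathcal N(0,\epsilon I)$ is $r/(1+\epsilon r)$-strongly log-concave.

The law of $X$ given $X+\sqrt t\,\xi=y$ is $1/t$-strongly log-concave, with covariance $t\nabla m_t(y)$. Hence
$$0\prec\nabla m_t(y)\preceq I.\tag{8}$$

**Bochner's formula.** Let $\nu=e^{-V}dx$ be a probability measure with $V$ smooth and convex, and let $L=\Delta-\langle\nabla V,\nabla\rangle$. For $\psi\in C_c^\infty(\mathbb R^d)$,
$$\int(L\psi)^2d\nu=\int\big(\|\nabla^2\psi\|_F^2+\langle\nabla^2V\,\nabla\psi,\nabla\psi\rangle\big)d\nu.$$
The functions $L\psi$ are dense in the mean-zero subspace of $L^2(\nu)$ (Cordero-Erausquin et al., 2004).

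**Stochastic localization** (Klartag and Lehec, 2025, Sections 6–7; for the general filtering equations, Liptser and Shiryaev, 2001, Chapter 8). Let $X\sim\mathbb P$, let $W$ be an independent Brownian motion, and let $(\mathcal F_r)$ be the filtration of $\theta_r=rX+W_r$. Put $X_t=t\theta_{1/t}$, so that $X_t-X\sim\mathcal N(0,tI)$. With $t=1/r$,
$$a_r:=\mathbb E[X\mid\mathcal F_r]=m_t(X_t),\qquad A_r:=\operatorname{Cov}(X\mid\mathcal F_r)=t\nabla m_t(X_t).$$
As $r\downarrow0$, we have $a_r\to0$ in $L^2$ and $A_r\to\operatorname{Cov}(\mathbb P)$ in $L^1$. The process $B_r=\theta_r-\int_0^ra_s\,ds$ is an $(\mathcal F_r)$-Brownian motion, and $da_r=A_r\,dB_r$. Setting $\mathcal E(t)=t\,\mathbb E\|\nabla m_t(X_t)\|_F^2$, Itô's isometry reads
$$\mathbb E|a_{r'}-a_r|^2=\int_{1/r'}^{1/r}\mathcal E(t)\frac{dt}t,\qquad0\le r<r'.\tag{9}$$
For smooth $\phi$, the Itô drift of $\operatorname{Tr}\phi(A_r)$ is
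$$-\sum_i\alpha_i^2\phi'(\alpha_i)+\frac12\sum_{i,j,l}\frac{\phi'(\alpha_i)-\phi'(\alpha_j)}{\alpha_i-\alpha_j}\,\mathbb E[Z_iZ_jZ_l\mid\mathcal F_r]^2.\tag{10}$$
Here the $\alpha_i$ are the eigenvalues of $A_r$, and the $Z_i$ are the coordinates of $X-a_r$ in its eigenbasis. The quotient means $\phi''(\alpha_i)$ when $\alpha_i=\alpha_j$.

### A.2 A third-moment inequality

Parts (i) and (ii) of the next lemma are known. The point is the term $-rA^2$ in (iii).

**Lemma A.1.** *Let $Z$ be centered and $r$-strongly log-concave, with $r\ge0$ and covariance $A$. Let $M$ be a symmetric matrix and $v\in\mathbb R^d$.*

*(i) $\operatorname{Var}\langle MZ,Z\rangle\le4K\operatorname{Tr}(MAMA)$.*

*(ii) In an orthonormal eigenbasis of $A$, with eigenvalues $\alpha_i$, write $\mathbb E[Z_iZ_jZ_l]^2=\alpha_i\alpha_j\alpha_l\,c_{ijl}$. The symmetric array $(c_{ijl})$ satisfies $\sum_{j,l}c_{ijl}\le4K$ for every $i$.*

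*(iii) $\mathbb E[\langle v,Z\rangle\langle MZ,Z\rangle]^2\le4K\,\langle(A-rA^2)v,v\rangle\operatorname{Tr}(MAMA)$.*

*Proof.* Set $U=A^{-1/2}Z$, $M'=A^{1/2}MA^{1/2}$ and $v'=A^{1/2}v$. Then $\langle MZ,Z\rangle=\langle M'U,U\rangle$ and $\|M'\|_F^2=\operatorname{Tr}(MAMA)$. The KLS theorem gives
$$\operatorname{Var}\langle M'U,U\rangle\le4K\,\mathbb E|M'U|^2=4K\|M'\|_F^2,$$
which is (i).

For (ii), let $M_i=\mathbb E[U_iUU^\top]$. By Cauchy–Schwarz and the last inequality,
$$\|M_i\|_F^2=\mathbb E[U_i\langle M_iU,U\rangle]\le2\sqrt K\,\|M_i\|_F.$$
Thus $\sum_{j,l}c_{ijl}=\|M_i\|_F^2\le4K$.

For (iii), we may assume that the density is smooth and positive. The general case follows by convolving with $\mathcal N(0,\epsilon I)$ and letting $\epsilon\to0$. The potential $V$ of $U$ satisfies $\nabla^2V\succeq rA$.

Choose $\psi_n\in C_c^\infty$ with $-L\psi_n(U)\to\langle v',U\rangle$ in $L^2$, and put $g_n=\nabla\psi_n(U)$. Integration by parts gives $\mathbb Eg_n=\mathbb E[-L\psi_n(U)\,U]\to v'$. In Bochner's formula, apply the KLS inequality to each coordinate of $g_n$, and Jensen's inequality to the curvature term. This yields
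$$\mathbb E(L\psi_n(U))^2\ge K^{-1}\mathbb E|g_n-\mathbb Eg_n|^2+r\langle A\,\mathbb Eg_n,\mathbb Eg_n\rangle.$$
Consequently,
$$\limsup_n\mathbb E|g_n-\mathbb Eg_n|^2\le K\big(|v'|^2-r\langle Av',v'\rangle\big)=K\langle(A-rA^2)v,v\rangle.$$
Since $U$ is centered, a second integration by parts gives
$$\big|\mathbb E[L\psi_n(U)\langle M'U,U\rangle]\big|=2\big|\mathbb E\langle g_n-\mathbb Eg_n,M'U\rangle\big|\le2\big(\mathbb E|g_n-\mathbb Eg_n|^2\big)^{1/2}\|M'\|_F.$$
Letting $n\to\infty$ proves (iii). ∎

### A.3 The denoiser under excess noise

The next lemma compares $m_t(y)$ with the value of $m_t$ at a displaced and noisy input. The quantity $\mathcal I$ measures the contraction met along the way. We turn on the displacement and the noise simultaneously, as in the proof of the parabolic Harnack inequality of Li and Yau (1986).

**Lemma A.2.** *Let $t>0$, $0\le\sigma\le1/(16K)$ and $G\sim\mathcal N(0,\sigma tI)$. For $y,v\in\mathbb R^d$, set*
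$$p=m_t(y+v+G)-m_t(y)-v,\qquad F_0=t\|\nabla m_t(y)\|_F^2.$$
*There is a number $\mathcal I\in[0,|v|^2]$, depending continuously on $(y,v)$, such that*
$$\langle v,\mathbb Ep\rangle\le-\tfrac12\mathcal I+4K\sigma^2F_0,\qquad\mathbb E|p|^2\le5\mathcal I+9\sigma F_0.$$

*Proof.* Dividing $X,y,v,G$ by $\sqrt t$, we may assume $t=1$. Write $m=m_1$ and $J=\nabla m$, and define the functions
$$f=\operatorname{Tr}J^2,\qquad D_v=\langle(I-J)v,v\rangle.$$

*Pointwise estimates.* At a given point, let $Z$ follow the recentered posterior law. It is 1-strongly log-concave with covariance $J$. The derivatives of $m$ are the cumulants of $Z$, so they are bounded, and
$$\Delta m=\mathbb E[|Z|^2Z],\qquad\partial_lJ_{ij}=\mathbb E[Z_iZ_jZ_l],\qquad\Delta J=\mathbb E[|Z|^2ZZ^\top]-(\operatorname{Tr}J)J-2J^2.$$
By (8), $J-J^2\preceq I-J$ and $\operatorname{Tr}J^4\le\operatorname{Tr}J^3\le f$. Lemma A.1(iii) with $M=I$ and with $M=J$ therefore gives
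$$|\langle v,\Delta m\rangle|\le2\sqrt{KD_vf},\qquad|\langle v,\nabla f\rangle|\le4\sqrt{KD_vf}.\tag{11}$$
The first inequality holds for every $v$, so $|\Delta m|\le2\sqrt{Kf}$. Next,
$$\Delta f=2\sum_{i,j,l}\mathbb E[Z_iZ_jZ_l]^2+2\operatorname{Cov}\big(|Z|^2,\langle JZ,Z\rangle\big)-4\operatorname{Tr}J^3.$$
The sum is at most $4K\operatorname{Tr}J^3$, by Lemma A.1(ii) and $3\alpha_i\alpha_j\alpha_l\le\alpha_i^3+\alpha_j^3+\alpha_l^3$. The covariance is at most $4K(\operatorname{Tr}J^2\operatorname{Tr}J^4)^{1/2}$, by Lemma A.1(i). Hence
$$\Delta f\le16Kf.\tag{12}$$

*Interpolation.* For $s\in[0,1]$, let $y_s=y+sv+\sqrt s\,G$. For smooth $\varphi$ with bounded derivatives,
$$\frac d{ds}\mathbb E\varphi(y_s)=\mathbb E\Big[\langle v,\nabla\varphi\rangle+\frac\sigma2\Delta\varphi\Big](y_s).$$
Set
$$F(s)=\mathbb Ef(y_s)>0,\qquad D(s)=\mathbb ED_v(y_s),\qquad\mathcal I=\int_0^1D(s)\,ds.$$
By (11), (12) and Cauchy–Schwarz, $F'\le4\sqrt{KDF}+8K\sigma F$. Equivalently, $(\sqrt F)'\le2\sqrt{KD}+4K\sigma\sqrt F$. Since $e^{4K\sigma}\le2$, Gronwall's lemma gives
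$$\sup_{s\in[0,1]}\sqrt{F(s)}\le\Lambda:=2\sqrt{F_0}+4\sqrt{K\mathcal I}.$$

*Conclusion.* Applying the differentiation formula to $m$ yields
$$\mathbb Ep=\int_0^1\mathbb E\Big[-(I-J)v+\frac\sigma2\Delta m\Big](y_s)\,ds.\tag{13}$$
By (11),
$$\langle v,\mathbb Ep\rangle\le-\mathcal I+\sigma\Lambda\sqrt{K\mathcal I}=-\mathcal I+2\sigma\sqrt{KF_0\mathcal I}+4K\sigma\mathcal I.$$
The middle term is at most $\mathcal I/4+4K\sigma^2F_0$, and the last is at most $\mathcal I/4$. This proves the first claim.

Since $|(I-J)v|^2\le D_v$, equation (13) also gives $|\mathbb Ep|\le\sqrt{\mathcal I}+\sigma\sqrt K\Lambda$. The Gaussian Poincaré inequality gives $\mathbb E|p-\mathbb Ep|^2\le\sigma F(1)\le\sigma\Lambda^2$. Therefore
$$\mathbb E|p|^2\le2\mathcal I+(2K\sigma^2+\sigma)\Lambda^2\le2\mathcal I+\tfrac98\sigma(8F_0+32K\mathcal I)\le5\mathcal I+9\sigma F_0.\qquad∎$$

### A.4 Reduction to eigenvalues

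We now bound $\mathcal E$ by a sum in which each $\lambda_i$ contributes mainly at noise levels $t\approx\lambda_i$. As in Klartag and Lehec (2026), who treat $\phi=\log$, we insert the third-moment bound into (10). Our test function is quadratic near zero and concave at infinity.

**Lemma A.3.** *For every $\mathbb P\in\mathcal C(\Sigma)$ and $t>0$,*
$$\mathcal E(t)\le CK^3\,\Phi(t),\qquad\text{where}\quad\Phi(t)=\sum_{i=1}^d\min\big(\lambda_i^2/t,\ \sqrt{\lambda_it}\big).$$

*Proof.* In this proof, $C$ does not depend on $K$. Replacing $(X,\Sigma,t)$ by $(\gamma X,\gamma^2\Sigma,\gamma^2t)$ multiplies both sides by $\gamma^2$, so we may assume $t=K^2$.

Define $\phi$ by $\phi(0)=0$ and $\phi'(x)=x(1+x)^{-3/2}$. On $[0,\infty)$ it is increasing, Lipschitz, and within constant factors of $\min(x^2,\sqrt x)$. Moreover,
$$\phi''(x)=(1-x/2)(1+x)^{-5/2}\le\mathbf 1_{x\le2}.$$
Write $\bar x=\min(x,2)$. For $0<x<y$,
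$$\frac{\phi'(y)-\phi'(x)}{y-x}\le\frac{\bar y-\bar x}{y-x}\le\frac{\bar x\,\bar y}{xy}.$$
The last inequality is immediate if $y\le2$ or $x\ge2$, and otherwise reads $(2-x)/(y-x)\le2/y$. The resulting bound extends to $x=y$ by continuity.

Let $\chi(x)=x\bar x^2$. Comparing with the largest of the three eigenvalues shows that $\bar\alpha_i\bar\alpha_j\alpha_l\le\chi(\alpha_i)+\chi(\alpha_j)+\chi(\alpha_l)$. By Lemma A.1(ii), the drift (10) is therefore at most
$$-\sum_i\alpha_i^2\phi'(\alpha_i)+\frac12\sum_{i,j,l}\bar\alpha_i\bar\alpha_j\alpha_l\,c_{ijl}\le\sum_i\big(6K\chi(\alpha_i)-\alpha_i^2\phi'(\alpha_i)\big).$$
For $x\ge1$, we have $\chi(x)\le4x$ and $x^2\phi'(x)\ge x^{3/2}/3$. So the summand is nonpositive when $\alpha_i\ge(72K)^2$. For $x\le(72K)^2$, we have $\chi(x)\le C\max(1,\sqrt x)\phi(x)\le CK\phi(x)$. Hence the drift is at most $CK^2\operatorname{Tr}\phi(A_r)$.

For $0<r'<1/t$, the centered posterior moments are bounded on $[r',1/t]$, so the local martingale part is a martingale there. Apply Gronwall's lemma on this interval, whose length is at most $K^{-2}$, and let $r'\downarrow0$. We obtain
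$$\mathbb E\operatorname{Tr}\phi(A_{1/t})\le C\operatorname{Tr}\phi(\operatorname{Cov}\mathbb P)\le C\sum_i\phi(\lambda_i),$$
where the last step uses the monotonicity of eigenvalues. Finally, $A_{1/t}\preceq K^2I$, and $x^2\le CK^3\phi(x)$ on $[0,K^2]$. Since $t\ge1$,
$$\mathcal E(t)=\frac1t\,\mathbb E\operatorname{Tr}A_{1/t}^2\le\frac{CK^3}t\sum_i\min(\lambda_i^2,\sqrt{\lambda_i})\le CK^3\Phi(t).\qquad∎$$

## Appendix B: Proof of Theorem 1 (geometric grid)

### B.1 Overview

All our upper bounds follow from one estimate.

**Proposition B.1 (Parametric bound).** *Let the grid be generated by an admissible profile $H$ from any $T>0$, and let $N\ge1$. For every $\mathbb P\in\mathcal C(\Sigma)$,*
$$W_2(\mathbb P_N,\mathbb P)\le C\sqrt{\frac{\operatorname{Tr}(\Sigma^2)}T}+C\Big(\sum_{i=1}^d\lambda_iH(\lambda_i)^2\Big)^{1/2}+2\sqrt{d\delta}.$$

The three terms account for initialization, discretization and early stopping. We first construct a coupling, then bound each error, and finally choose the hyperparameters. For random vectors, $\|\cdot\|$ denotes the $L^2$ norm. Since the denoisers are Lipschitz, all the vectors below are square-integrable.

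### B.2 Coupling along a shifted clock

Continue the grid to all $k\ge0$, and set
$$r_k=\frac1{\tau_k},\qquad h_k=H(\tau_k),\qquad\beta_k=\frac{h_k}{1+h_k}.$$
Thus $r_{k+1}=(1+h_k)r_k$. Multiplying (1) by $r_{k+1}$ gives
$$r_{k+1}Y_{k+1}=r_kY_k+h_kr_k\,m_{\tau_k}(Y_k)+\sqrt{h_kr_k+h_k^2r_k}\;\xi_{k+1}.$$
Over the same interval, the process $\theta$ receives noise of variance only $r_{k+1}-r_k=h_kr_k$. We record the accumulated excess in the clock
$$R_k=r_k+\sum_{j<k}h_j^2r_j=:(1+\sigma_k)r_k.$$

**Lemma B.2.** *For every $k\ge0$, we have $0\le\sigma_k\le2h_k$ and $R_k\le r_{k+2}$.*

*Proof.* For $j<k$ and $s\in[r_j,r_{j+1}]$, condition (2) gives $h_j\le h_k(r_k/r_j)^{1/8}\le h_k(2r_k/s)^{1/8}$. Hence
$$\sigma_kr_k=\sum_{j<k}h_j(r_{j+1}-r_j)\le h_k\int_0^{r_k}(2r_k/s)^{1/8}ds\le2h_kr_k.$$
Condition (2) also gives $h_{k+1}r_{k+1}\ge h_kr_k$. Thus $r_{k+2}\ge r_k+2h_kr_k\ge R_k$. ∎

Since $R_0=r_0$ and $R_{k+1}-R_k=h_kr_k+h_k^2r_k$, we can realize the sampler from the Brownian motion $B$ of Appendix A.1 by setting
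$$r_kY_k=B_{R_k}+\sum_{j<k}h_jr_j\,m_{\tau_j}(Y_j).$$
Comparing with $r_kX_{\tau_k}=B_{r_k}+\int_0^{r_k}a_s\,ds$ gives
$$Y_k=X_{\tau_k}+G_k+e_k,\tag{14}$$
where
$$G_k=\tau_k(B_{R_k}-B_{r_k}),\qquad e_k=\tau_k\Big(\sum_{j<k}h_jr_j\,m_{\tau_j}(Y_j)-\int_0^{r_k}a_s\,ds\Big).$$
We will use two properties of this decomposition.

- The vector $G_k$ has law $\mathcal N(0,\sigma_k\tau_kI)$ and is independent of $\mathcal F_{r_k}$.
- The vector $e_k$ is $\mathcal F_{r_{k+1}}$-measurable. Indeed, $Y_j$ is $\mathcal F_{R_j}$-measurable, and $R_j\le r_{k+1}$ for $j<k$ by Lemma B.2.

For the variances of Remark 5, each term $h_j^2r_j$ in $R_k$ is replaced by a number in $[0,h_j^2r_j]$. Lemma B.2 and the rest of the proof are unaffected.

### B.3 Initialization error

**Lemma B.3.** *We have $\|e_0\|^2\le C\operatorname{Tr}(\Sigma^2)/T$.*

*Proof.* The vector $-e_0$ is the average of the martingale $a_s$ over $[0,r_0]$. By (9) and Lemma A.3,
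$$\|e_0\|^2\le\|a_{r_0}\|^2=\int_T^\infty\mathcal E(t)\frac{dt}t\le C\int_T^\infty\frac{\operatorname{Tr}(\Sigma^2)}{t^2}\,dt.\qquad∎$$

### B.4 Discretization error

**Lemma B.4.** *We have $\|e_N\|^2\le\|e_0\|^2+C\sum_i\lambda_iH(\lambda_i)^2$.*

*Proof.* The definition of $e_k$ gives $e_{k+1}=e_k+\beta_ku_k$, with
$$u_k=m_{\tau_k}(Y_k)-m_{\tau_k}(X_{\tau_k})-e_k-\zeta_k,\qquad\zeta_k=\frac1{r_{k+1}-r_k}\int_{r_k}^{r_{k+1}}(a_s-a_{r_k})\,ds.$$
By the martingale property and (9),
$$\mathbb E[\zeta_k\mid\mathcal F_{r_k}]=0,\qquad\|\zeta_k\|^2\le\int_{\tau_{k+1}}^{\tau_k}\mathcal E(t)\frac{dt}t.\tag{15}$$

*The anticipating part.* Let $\bar e_k=\mathbb E[e_k\mid\mathcal F_{r_k}]$ and $\tilde e_k=e_k-\bar e_k$. We have $\tilde e_0=0$. For $k\ge1$, the vector $e_{k-1}$ is $\mathcal F_{r_k}$-measurable, so
$$\|\tilde e_k\|\le\|e_k-e_{k-1}\|=\beta_{k-1}\|u_{k-1}\|.\tag{16}$$

*One step.* Fix $k$, write $m=m_{\tau_k}$, and introduce
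$$v=\bar e_k/2,\qquad Y'=X_{\tau_k}+v+G_k.$$
By (14), $Y_k-Y'=v+\tilde e_k$. We decompose $u_k=p-q-\zeta_k$, where
$$p=m(Y')-m(X_{\tau_k})-v,\qquad q=(Y_k-Y')-\big(m(Y_k)-m(Y')\big).$$

The vectors $X_{\tau_k}$ and $v$ are $\mathcal F_{r_k}$-measurable, and $\sigma_k\le2h_k\le1/(16K)$. So Lemma A.2 applies conditionally on $\mathcal F_{r_k}$. Taking expectations gives
$$\mathbb E\langle\bar e_k,p\rangle\le-\mathbb E\mathcal I+32Kh_k^2\mathcal E(\tau_k),\qquad\|p\|^2\le5\,\mathbb E\mathcal I+18h_k\mathcal E(\tau_k).$$

Integrating (8) along the segment from $Y'$ to $Y_k$ shows that $q=Q(Y_k-Y')$ for a symmetric matrix with $0\preceq Q\preceq I$. Hence $\langle Y_k-Y',q\rangle\ge|q|^2$. Since $\bar e_k=2(Y_k-Y')-2\tilde e_k$,
$$\langle\bar e_k,q\rangle\ge2|q|^2-2|\tilde e_k||q|\ge|q|^2-|\tilde e_k|^2.$$

Set $\mathcal D_k=\mathbb E\mathcal I+\|q\|^2\ge0$. By (15), $\mathbb E\langle\bar e_k,\zeta_k\rangle=0$. The preceding estimates therefore give
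$$\mathbb E\langle\bar e_k,u_k\rangle\le-\mathcal D_k+32Kh_k^2\mathcal E(\tau_k)+\|\tilde e_k\|^2,\tag{17}$$
$$\|u_k\|^2\le15\mathcal D_k+54h_k\mathcal E(\tau_k)+3\|\zeta_k\|^2.\tag{18}$$

*Summation.* Expand $\|e_k+\beta_ku_k\|^2$. Use (17), the inequality $2\beta_k\langle\tilde e_k,u_k\rangle\le|\tilde e_k|^2+\beta_k^2|u_k|^2$, and $\beta_k\le h_k\le1/64$. This gives
$$\|e_{k+1}\|^2-\|e_k\|^2\le-2\beta_k\mathcal D_k+64Kh_k^3\mathcal E(\tau_k)+2\|\tilde e_k\|^2+2\beta_k^2\|u_k\|^2.$$
Summing over $k<N$ and using (16),
$$\|e_N\|^2-\|e_0\|^2\le\sum_{k<N}\Big(-2\beta_k\mathcal D_k+64Kh_k^3\mathcal E(\tau_k)+4\beta_k^2\|u_k\|^2\Big).$$
Now insert (18). The coefficient of $\mathcal D_k$ becomes $-2\beta_k+60\beta_k^2\le0$, so
$$\|e_N\|^2-\|e_0\|^2\le\sum_{k<N}\Big((64K+216)h_k^3\mathcal E(\tau_k)+12h_k^2\|\zeta_k\|^2\Big).\tag{19}$$

*Passage to the spectrum.* For $t\in[\tau_{k+1},\tau_k]$, we have $\Phi(\tau_k)\le2\Phi(t)$ and $h_k\le2H(t)$. Also $h_k\le2\log(\tau_k/\tau_{k+1})$. By Lemma A.3 and (15), the right-hand side of (19) is thus at most $C\int_0^\infty H(t)^2\Phi(t)\,dt/t$. Substitute $t=\lambda_ix$ in the $i$-th term of $\Phi$ and use (2):
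$$\int_0^\infty H(t)^2\Phi(t)\frac{dt}t\le\sum_i\lambda_iH(\lambda_i)^2\int_0^\infty\min(x^{-1},x^{1/2})\max(x,x^{-1})^{1/4}\frac{dx}x.$$
The last integral equals $16/3$. ∎

### B.5 Early-stopping error

We have $\|X_\delta-X\|^2=d\delta$ and $\|G_N\|^2=\sigma_Nd\delta\le d\delta$.

*Proof of Proposition B.1.* By (14),
$$W_2(\mathbb P_N,\mathbb P)\le\|Y_N-X\|\le\|e_N\|+2\sqrt{d\delta}.$$
Lemmas B.3 and B.4 bound $\|e_N\|$. ∎

### B.6 Choice of hyperparameters

*Proof of Theorem 1.* Here $T/\delta=\rho N^4$, so the grid is generated by the constant profile $h=(\rho N^4)^{1/N}-1$. By (3),
$$h\le\frac{2\log(\rho N^4)}N\le\min\Big(h_\star,\frac{8\log(\rho N)}N\Big).$$
The profile is therefore admissible, and the middle term of Proposition B.1 is $Ch\sqrt{\operatorname{Tr}\Sigma}$. The other two terms are at most $C\sqrt{\operatorname{Tr}\Sigma}/N$, because $\operatorname{Tr}(\Sigma^2)\le\lambda_{\max}\operatorname{Tr}\Sigma$ and $d\delta=\operatorname{Tr}\Sigma/N^2$. ∎

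## Appendix C: Proof of Theorem 2 and Proposition 3 (optimized grids)

### C.1 The spectral functional

Only logarithmically many blocks matter in (4), however ill-conditioned $\Sigma$ is.

**Lemma C.1.** *Let $\mathcal J=\{j:\operatorname{Tr}\Sigma/(4d)\le2^j\le\lambda_{\max}\}$. Then*
$$|\mathcal J|\le3+\log_2\rho,\qquad\sum_{j\in\mathbb Z}w_j^{1/3}\le6\sum_{j\in\mathcal J}w_j^{1/3},$$
*and (7) holds.*

*Proof.* The first claim is immediate. A nonempty block with $j\notin\mathcal J$ has $2^{j+1}<\operatorname{Tr}\Sigma/(2d)$. Such blocks together carry at most half of the trace, so
$$\sum_{j\in\mathcal J}w_j^{1/3}\ge(\operatorname{Tr}\Sigma/2)^{1/3}.$$
On the other hand, $w_j\le d2^{j+1}$, and a geometric series gives
$$\sum_{j\notin\mathcal J}w_j^{1/3}\le\frac{(\operatorname{Tr}\Sigma/2)^{1/3}}{1-2^{-1/3}}\le5(\operatorname{Tr}\Sigma/2)^{1/3}.$$
This proves the second claim. The upper bound in (7) follows from Hölder's inequality $\sum_{j\in\mathcal J}w_j^{1/3}\le|\mathcal J|^{2/3}(\operatorname{Tr}\Sigma)^{1/3}$. The lower bound follows from $(\sum_jw_j^{1/3})^3\ge\sum_jw_j$. ∎

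### C.2 Choice of the grid

*Proof of Theorem 2, upper bound.* Condition (2) is preserved by positive linear combinations and by reciprocals. Hence the profile (5) is admissible.

If $2^j\le\lambda_i<2^{j+1}$, then $H(\lambda_i)\le128/(N\pi_j)$. Therefore
$$\sum_i\lambda_iH(\lambda_i)^2\le\frac{128^2}{N^2}\sum_{j:\,w_j>0}\frac{w_j}{\pi_j^2}=\frac{128^2\,\mathfrak S(\Sigma)^2}{N^2}.$$

Next we check that $N$ steps reach a small noise level. By (2), each step satisfies
$$\int_{\tau_{k+1}}^{\tau_k}\frac{dt}{tH(t)}\ge\frac{\log(1+h_k)}{h_k(1+h_k)^{1/8}}\ge\frac12.$$
Since $\int_0^\infty\min(x,1/x)^{1/8}dx/x=16$, summing over $k<N$ and using (5) gives
$$\frac N2\le\frac{\log(T/\delta)}{h_\star}+\frac N4.$$
Thus $\delta\le Te^{-h_\star N/4}$. With $T=\lambda_{\max}N^2$, Proposition B.1 and (7) yield, for every $N\ge1$,
$$W_2^2(\mathbb P_N,\mathbb P)\le C\,\frac{\mathfrak S(\Sigma)^2}{N^2}+Cd\lambda_{\max}N^2e^{-h_\star N/4}.\tag{20}$$
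If $N\ge C_0\log(e\rho)$, then (3) bounds the last term by $C\operatorname{Tr}\Sigma/N^2\le C\mathfrak S(\Sigma)^2/N^2$. ∎

*Proof of Proposition 3.* We have $\mathcal C(\Sigma)\subset\mathcal C(\lambda_{\max}I)$. The matrix $\lambda_{\max}I$ has a single nonempty block. Hence $\mathfrak S(\lambda_{\max}I)^2=d\lambda_{\max}$, and its profile (5) depends only on $N$ and $\lambda_{\max}$. Apply (20) to this matrix, and note that $N^4e^{-h_\star N/4}$ is bounded. ∎

### C.3 Lower bound

Fix an arbitrary grid. We recall the Gaussian computation of PBM (Appendix C.2). For a centered Gaussian target, $\mathbb P_N$ is a centered Gaussian with the same eigenvectors. In a direction of variance $\lambda$, the variances of the iterates satisfy
$$\lambda^{(0)}=T,\qquad\lambda^{(k)}=\Big(\frac{\lambda+\tau_k}{\lambda+\tau_{k-1}}\Big)^2\lambda^{(k-1)}+\eta_k.\tag{21}$$
The quantity $(\lambda^{(k)}-\lambda-\tau_k)/(\lambda+\tau_k)^2$ starts at $-\lambda/(\lambda+T)^2$. At step $k$, it increases by the $k$-th term of
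$$\Gamma(\lambda)=\sum_{k=1}^N\frac{\eta_k^2}{(\lambda+\tau_k)^2(\lambda+\tau_{k-1})}.$$
The relative bias $b(\lambda)=\lambda^{(N)}/\lambda-1$ therefore equals $b_+(\lambda)-b_-(\lambda)$, where
$$b_+(\lambda)=\frac{\delta+(\lambda+\delta)^2\Gamma(\lambda)}\lambda,\qquad b_-(\lambda)=\Big(\frac{\lambda+\delta}{\lambda+T}\Big)^2.$$
These two terms can cancel at a given variance. The next lemma shows that they cannot cancel across a whole scale.

**Lemma C.2.** *Let $\ell>0$, and let $n$ be the number of grid points in $(\ell/8,\ell/4)$. There is $\lambda\in\{\ell,\ell/16,\ell/64\}$ such that $|b(\lambda)|\ge c/(1+n)$.*

*Proof.* Suppose first that $T\le\ell/4$. By (21), $\lambda^{(N)}\le2T\le\ell/2$, so $|b(\ell)|\ge1/2$. From now on, assume $T>\ell/4$.

*No cancellation.* We have
$$\frac{b_+(\lambda)}{b_-(\lambda)}=\frac{(\lambda+T)^2}\lambda\Big(\frac\delta{(\lambda+\delta)^2}+\Gamma(\lambda)\Big),$$
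and the second factor is nonincreasing in $\lambda$. Since $\ell/16\le T/4$, the ratio at $\ell/64$ is at least $4(4/5)^2=(8/5)^2$ times the ratio at $\ell/16$. So either the ratio at $\ell/16$ is at most $5/8$, or the ratio at $\ell/64$ is at least $8/5$. In both cases,
$$|b(\lambda)|\ge\tfrac38\,b_+(\lambda)\qquad\text{for some }\lambda\in\{\ell/16,\ell/64\}.$$

*Size of $b_+$.* If $\delta\ge\ell/8$, then $b_+(\lambda)\ge\delta/\lambda\ge2$. Otherwise, the grid cuts $(\ell/8,\ell/4)$ into $n+1$ pieces, each contained in a different interval $[\tau_k,\tau_{k-1}]$.

Consider a piece of length $x$. Its interval satisfies $\eta_k\ge x$ and $\lambda+\tau_k\le\ell/2$. The function $\eta\mapsto\eta^2/(\lambda+\tau_k+\eta)$ is increasing, so the $k$-th term of $\Gamma(\lambda)$ is at least $4x^2/\ell^3$. The lengths of the pieces sum to $\ell/8$, so Cauchy–Schwarz gives
$$b_+(\lambda)\ge\lambda\Gamma(\lambda)\ge\frac\ell{64}\cdot\frac4{\ell^3}\cdot\frac{(\ell/8)^2}{n+1}=\frac{2^{-10}}{n+1}.\qquad∎$$

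*Proof of Theorem 2, lower bound.* Let $n_j$ count the grid points in $(2^{j-3},2^{j-2})$. These intervals are disjoint, so $\sum_jn_j\le N+1$.

Replace each eigenvalue $\lambda_i\in[2^j,2^{j+1})$ by the value $\lambda_i'$ that Lemma C.2 provides for $\ell=2^j$, and keep the eigenvectors. The resulting matrix satisfies $\Sigma/128\preceq\Sigma'\preceq\Sigma$, so $\mathbb P=\mathcal N(0,\Sigma')$ belongs to $\mathcal C(\Sigma)$.

The covariances of $\mathbb P_N$ and $\mathbb P$ commute. Using $|\sqrt{1+b}-1|\ge\min(|b|,1)/3$ for $b\ge-1$, we get
$$W_2^2(\mathbb P_N,\mathbb P)=\sum_i\lambda_i'\Big(\sqrt{1+b(\lambda_i')}-1\Big)^2\ge c\sum_j\frac{w_j}{(1+n_j)^2}.$$
By Hölder's inequality,
$$\Big(\sum_{j\in\mathcal J}w_j^{1/3}\Big)^3\le\Big(\sum_{j\in\mathcal J}\frac{w_j}{(1+n_j)^2}\Big)\Big(\sum_{j\in\mathcal J}(1+n_j)\Big)^2.$$
By Lemma C.1, the left-hand side is at least $\mathfrak S(\Sigma)^2/216$, and the last sum is at most $N+4+\log_2\rho$. This proves (6). For $N\ge C_0\log(e\rho)$, the denominator in (6) is at most $2N$, which completes the proof of Theorem 2. ∎
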